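# FedSplit discloses its clients: The price of correct fixed points in federated optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathak and Wainwright showed that the limits of FedGD and FedProx depend on how the objective is divided among the clients, and introduced FedSplit, whose limit does not. We ask what the *path* of FedSplit reveals about this division. With $m$ generic least squares clients in dimension $d\ge 2m-1$, the global iterates from $m(d+1)$ rounds determine every client's sufficient statistics. For generic analytic losses and $m\ge3$, one run determines every loss up to an affine term. Disclosure is tied to correctness: every linear scheme making one proximal call per round either loses the minimizer once there are enough clients, or discloses all of them over $d+1$ runs. Finally, noise added by the server does not prevent recovery. For randomly oriented clients with spaced eigenvalues, $e^{O(m)}\mathrm{poly}(d)$ rounds reveal all Hessians at any noise level, and exponential dependence on $m$ is necessary in general.

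## 1 Introduction

Federated optimization concerns problems of the form
$$\text{minimize}\quad F(x):=\sum_{j=1}^m f_j(x),\qquad x\in\mathbf R^d,$$
where the loss $f_j$ is built from data that client $j$ does not wish to share. Most algorithms need only the average of the clients' messages, which can be computed by secure aggregation [2]. One hopes that an observer of these averages learns about the population rather than its members.

Pathak and Wainwright [1] observed that the limits of federated gradient descent with local steps (FedGD) and of FedProx depend on how $F$ is divided among the clients, and therefore miss the minimizer. Their remedy, FedSplit, has a limit that depends on $F$ alone. We ask the corresponding question about the path: *how much does the sequence of global iterates reveal about the division?*

Here the comparison is reversed. With fixed parameters, FedGD and FedProx do not identify a least squares client, however long they run. FedSplit generically identifies all of them in one run, and it does so for analytic losses as well. The observer is passive and sees only the global iterates. All clients participate in every round, and the stepsize never changes. We also show that, within a broad class of proximal schemes, correctness forces disclosure.

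Secure aggregation is known to be vulnerable in other ways. Some attacks exploit changes in the set of participants [3, 4, 5], and So et al. [4] defend against these by making clients participate in fixed batches. Others use a server that departs from the protocol [6]. The closest work is that of Marchand et al. [7], whose attack is passive and allows full participation. It recovers and groups a portion of the samples, using a fully connected ReLU layer and a prior on the data. Local objectives have also been inferred from the states of individual agents [8], and fitted numerically from leaked ADMM iterates over repeated solves [9]. Our results require no varying participation, special architecture or individual messages, and they prove recovery of every client.

We use several classical ideas. We view an algorithm as a linear system [10], identify it with the Hankel method of Ho and Kalman [11], and treat nonlinear losses by Poincaré linearization [12]. The restriction to one proximal call is Ryu's notion of frugality [13], and generic identifiability in analytic families is a familiar theme in control [14]. Standard identification recovers a system only up to a change of state coordinates, which mixes the clients. The main work is to undo this mixing from one trajectory with no inputs.

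The paper is organized as follows. Section 2 describes what the existing algorithms transmit. Section 3 states our results, Section 4 proves them, and Section 5 discusses their limits.

### 1.1 Notation

Throughout, $m\ge2$ and $n:=md$. The observer knows $m$ and the parameters of the algorithm. For $z\in(\mathbf R^d)^m$, the block average is $\overline z$. The minimizer of $F$ is $x^\star$, and "almost every" refers to Lebesgue measure. Averages are symmetric, so clients can be recovered only up to order.

A *least squares problem* has $f_j(x)=\frac12\|A_jx-b_j\|^2$ with $H_j:=A_j^{\mathsf T}A_j\succ0$. We identify it with the statistics $(H_j,g_j)$, where $g_j:=A_j^{\mathsf T}b_j$. For a stepsize $s>0$, we write
$$\operatorname{prox}_{sf}(v):=\arg\min_x\Big\{f(x)+\frac{\|x-v\|^2}{2s}\Big\},\qquad \operatorname{refl}_{sf}:=2\operatorname{prox}_{sf}-I .$$

## 2 Existing algorithms and their iterates

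### 2.1 Federated gradient and proximal algorithms

In each round, FedProx averages the points $\operatorname{prox}_{sf_j}(x^{(t)})$. FedGD averages the results of $e$ local gradient steps of size $s$ from $x^{(t)}$.

**Proposition 1.** *Consider FedProx, or FedGD with $sH_j\prec I$, on a least squares problem. Any sufficiently small change to $(H_1,g_1)$ can be offset by a change to $(H_2,g_2)$, so that the iterates are unchanged from every initial point.*

See Section 4.1 for the proof.

### 2.2 The splitting algorithm

FedSplit starts from $z_j^{(1)}=x^{(1)}$ and iterates
$$z_j^{(t+1)}=\operatorname{refl}_{sf_j}\big(2x^{(t)}-z_j^{(t)}\big),\qquad x^{(t+1)}=\overline z^{(t+1)}. \tag{1}$$
For smooth and strongly convex losses this is a contraction, with fixed point $z_j^\star=x^\star-s\nabla f_j(x^\star)$. For least squares, the linear part of $\operatorname{refl}_{sf_j}$ is
$$R_j:=(I-sH_j)(I+sH_j)^{-1}.$$

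Because the clients keep state, a vector broadcast $k$ rounds ago has been multiplied by $R_j^k$. The averages therefore involve all the power sums $\sum_jR_j^k$, whereas FedProx involves only the first.

Call the Hessians *separated* if their $n$ eigenvalues are distinct and no eigenvector of one client is orthogonal to an eigenvector of another. Almost every tuple is separated. Let $P_j(h)$ be the orthogonal projection onto $\ker(H_j-hI)$, and put
$$P(h):=\frac1m\sum_jP_j(h),\qquad G(\zeta):=\frac1m\sum_j(\zeta I+R_j)^{-1}.$$

**Proposition 2.** *A separated tuple is determined, among all $m$-tuples and up to order, by any one of $P$, $G$, or the sequence of power sums.*

See Section 4.1 for the proof. The observer is not handed any of these objects, so it remains to extract them from the iterates.

## 3 A proximal framework and disclosure guarantees

### 3.1 Correctness forces disclosure

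A *proximal scheme* is specified by stepsizes $s_t>0$ and scalars $\alpha_{t\tau},\beta_{t\tau}$, all fixed in advance. In round $t$, client $j$ computes
$$v_j^{(t)}=x^{(1)}-\sum_{\tau<t}\big(\alpha_{t\tau}u_j^{(\tau)}+\beta_{t\tau}\overline u^{(\tau)}\big),\qquad u_j^{(t)}=\frac{v_j^{(t)}-\operatorname{prox}_{s_tf_j}(v_j^{(t)})}{s_t}. \tag{2}$$
The *transcript* consists of $x^{(1)}$ and the averages $\overline u^{(t)}$. This form allows relaxation, momentum, anchoring and varying stepsizes.

FedProx has $\alpha_{t\tau}=0$ and $\beta_{t\tau}=s$. FedSplit has $\alpha_{t\tau}=2s(-1)^{t-\tau}$ and $\beta_{t\tau}=2s-\alpha_{t\tau}$. Its transcript is equivalent to its global iterates, since $x^{(t+1)}=x^{(t)}-2s\overline u^{(t)}$.

Let $\mathcal A$ be the infinite lower triangular matrix with diagonal $s_t$ and lower entries $\alpha_{t\tau}$. With $\mathbf 1$ the all-ones sequence, define the *depth* of the scheme as
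$$D:=\dim\operatorname{span}\{\mathbf 1,\mathcal A\mathbf 1,\mathcal A^2\mathbf 1,\dots\}.$$

**Theorem 1.** *For any proximal scheme, the following hold for almost every least squares problem.*

*(a) If $D<m$, then every point of $\mathbf R^d$ is the minimizer of some problem that has the same transcripts from all initial points.*

*(b) If $D\ge 2md$, then the transcripts from any $d+1$ affinely independent initial points determine all pairs $(H_j,g_j)$ up to order.*

See Section 4.2 for the proof.

By part (a), a scheme that solves least squares problems for every number of clients has infinite depth, whatever post-processing the server applies. By part (b), it discloses its clients for every $m$ and $d$.

For stationary schemes the alternative is sharper. If $\mathcal A$ is Toeplitz, it multiplies generating series by a fixed power series. The depth is $1$ when that series is constant and infinite otherwise. Thus, for each $m\ge2$, a stationary scheme either loses the minimizer, as FedProx does, or discloses the clients, as FedSplit and its Douglas–Rachford relaxation do.

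### 3.2 Recovery from a single run

For FedSplit, one run suffices once the dimension is about twice the number of clients.

#### 3.2.1 Least squares losses

**Theorem 2.** *Fix $s>0$ and $x^{(1)}$.*

*(a) If $d\ge2m-1$, then for almost every least squares problem, the global iterates from the first $m(d+1)$ rounds of FedSplit yield all pairs $(H_j,g_j)$ up to order. The reconstruction uses only rational operations and eigendecompositions.*

*(b) No procedure succeeds for almost every problem with fewer than $m(d+3)/2$ rounds. If $d=1$ and $m$ is even, no number of rounds suffices.*

See Section 4.3 for the proof.

The round count is therefore optimal within a factor of two. All dimensions used in the experiments of [1] satisfy $d\ge2m-1$, and part (a) applies with probability one to the isotropic ensemble there. The spiked ensemble of [1] has repeated eigenvalues and is not covered.

#### 3.2.2 Analytic losses

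An *analytic problem* has real-analytic, smooth and strongly convex losses. Consider a family of such problems, with $f_j(x;\theta)$ jointly analytic and $\theta$ ranging over a connected open subset of a Euclidean space. Call the family *rich* if its members whose losses share a minimizer realize a nonempty open set of tuples $(\nabla^2f_j(x^\star))_j$. The other members need not have a shared minimizer.

**Theorem 3.** *Let $m\ge3$, $d\ge2m-1$ and $s>0$. There is a class of pairs (analytic problem, initial point), called regular, with the following properties.*

*(a) If two regular pairs generate the same global FedSplit iterates, then after reordering the clients, their losses differ by affine functions.*

*(b) In every rich family, almost every $(\theta,x^{(1)})$ is regular.*

See Section 4.4 for the definition of regularity and the proof.

Regularity does not refer to a family, so the observer needs no parametric model of the losses. When a model is known, the records themselves can be recovered. Consider logistic regression with a known ridge parameter $\lambda>0$:
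$$f_j(x)=\frac\lambda2\|x\|^2+\sum_{i=1}^{n_j}\log\big(1+e^{-c_{ij}^{\mathsf T}x}\big),$$
where $c_{ij}$ is a feature vector multiplied by its label.

**Corollary 1.** *Let $m\ge3$, $d\ge2m-1$ and $n_j\ge2d$. Outside a null set of data and initial points, one run of FedSplit determines the datasets $\{c_{ij}\}_{i\le n_j}$, grouped by client.*

### 3.3 Recovery from noisy iterates

The preceding results assume exact iterates. Pathak and Wainwright [1] close by raising the question of noise added for privacy. Suppose that the server publishes $y^{(t)}=\overline z^{(t)}+\xi^{(t)}$, with independent $\xi^{(t)}\sim\mathsf N(0,\nu^2I)$ and $\nu>0$, and that the clients use $y^{(t)}$ in place of $x^{(t)}$ in (1).

We consider least squares with $\ell I\preceq H_j\preceq LI$, condition number $\kappa=L/\ell$ and stepsize $s=1/\sqrt{\ell L}$. The observer sees $y^{(t)}$ in its stationary regime. Below, $c$ denotes a sufficiently large universal constant.

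**Theorem 4.**

*(a) If the Hessians are separated, one noisy run determines them almost surely, up to order.*

*(b) Let $\gamma,\varepsilon\in(0,1]$. Suppose that the $n$ eigenvalues of $R_1,\dots,R_m$ are fixed and at least $\gamma/n$ apart, and that the eigenbases are independent and Haar distributed. If $d=1$ or $d\ge c\log(2m/\gamma)$, then*
$$N=e^{cm/\gamma}\,(d\kappa/\varepsilon)^c$$
*rounds suffice to estimate all $R_j$, up to order and within $\varepsilon$ in operator norm, with probability at least $0.9$.*

*(c) For $d=1$, $\kappa=9$, $\gamma=1/4$ and $\varepsilon=1/(20m)$, every estimator with this guarantee needs $4^m/c$ rounds.*

See Section 4.5 for the proof.

The bound in (b) is polynomial in the dimension and does not involve $\nu$. The noise drives the clients' states as strongly as it obscures them, so its level cancels.

## 4 Proofs

Let $E:\mathbf R^d\to\mathbf R^n$ repeat a vector $m$ times, and define
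$$C:=E^{\mathsf T}/m,\qquad S:=2EC-I,\qquad R:=\operatorname{diag}(R_1,\dots,R_m),\qquad T:=RS .$$
Thus $C$ takes the block average, $S$ is a symmetric involution, $CS=C$ and $SE=E$. For least squares, FedSplit satisfies $z^{(t+1)}-z^\star=T(z^{(t)}-z^\star)$.

We repeatedly use the fact that a rational function which is nonzero at one point, real or complex, is nonzero almost everywhere. The correspondence between $H_j$ and $R_j$ is birational, so either may serve as the variable.

### 4.1 Proofs of Propositions 1 and 2

In Proposition 1, the local map is $x\mapsto N_jx+(I-N_j)H_j^{-1}g_j$, with $N_j=(I+sH_j)^{-1}$ or $N_j=(I-sH_j)^e$. Sending $(H_j,g_j)$ to this affine map is a homeomorphism onto the open set of maps with $0\prec N_j\prec I$. The iterates depend only on the sum of these maps. A small change to the first is therefore offset by the opposite change to the second. ∎

In Proposition 2, the power sums give the expansion of $G$ at infinity, and the poles and residues of $G$ give $P$. Any tuple with this $P$ has $n$ distinct eigenvalues. Each nonzero $mP(h)$ thus projects onto a single eigenvector of that tuple. By separation, two of these eigenvectors are orthogonal exactly when they belong to the same original client. Hence there is only one way to group them into $m$ orthonormal bases. ∎

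### 4.2 Proof of Theorem 1

Let $\mathcal B$ be the strictly lower triangular matrix $(\beta_{t\tau})$, and put $\pi:=\mathbf 1x^{(1)}-\mathcal B\overline u$. Script matrices act on the time index and $d\times d$ matrices act on space, so the two kinds commute.

Client $j$'s sequence of proximal points is $\pi-\mathcal Au_j$, and $u_j$ is the sequence of gradients there. Hence $(I+H_j\mathcal A)u_j=H_j\pi-\mathbf 1g_j$. Writing $g(h):=\frac1m\sum_jP_j(h)g_j$, we obtain
$$\overline u=\sum_h(I+h\mathcal A)^{-1}\big\{hP(h)\pi-\mathbf 1g(h)\big\}. \tag{3}$$
This equation determines $\overline u$ recursively.

**Part (a).** Let $\mathcal K$ be the $D$-dimensional span in the definition of depth. It is invariant under $\mathcal A$, which is injective. The polynomial $\chi(h):=\det\big((I+h\mathcal A)|_{\mathcal K}\big)$ therefore has degree exactly $D$. By Cramer's rule, there are sequences $\phi_i$ with
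$$\chi(h)(I+h\mathcal A)^{-1}\mathbf 1=\sum_{i<D}h^i\phi_i .$$
Replacing $g_j$ by $g_j+\chi(H_j)y_j$ thus leaves (3) unchanged whenever $\sum_jH_j^iy_j=0$ for all $i<D$.

The block Vandermonde matrix $(H_j^i)_{0\le i<m,\,j\le m}$ is invertible at $H_j=jI$, and so almost everywhere. Since $D<m$, we can meet these conditions while prescribing $\sum_jH_j^Dy_j$ freely. This moves $\sum_jg_j$, and hence the minimizer, to any desired value.

**Part (b).** The transcript is affine in $x^{(1)}$, so the given runs determine it for all initial points. Let $\Pi$ be the sequence of $d\times d$ matrices forming the linear part of $x^{(1)}\mapsto\pi$. By (2), its terms are rational in the Hessians and equal $I$ when all Hessians vanish.

Consider the linear map on $d\times d$ matrices
$$(Q_0,\dots,Q_{2n-1})\longmapsto\sum_{i<2n}Q_i\mathcal A^i\Pi .$$
It is injective at zero Hessians because $D\ge2n$. One of its maximal minors is then a nonzero rational function, so it is injective almost everywhere. Fix separated Hessians for which this holds.

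A second problem with the same transcripts has the same $\pi$. Let $\Delta$ denote differences between the two problems. Equation (3) gives
$$\sum_h(I+h\mathcal A)^{-1}h\,\Delta P(h)\,\Pi=0,$$
where $h$ takes at most $2n$ values. Multiplying by $\prod_h(I+h\mathcal A)$ and using injectivity yields the polynomial identity
$$\sum_hh\,\Delta P(h)\prod_{h'\ne h}(1+\sigma h')\equiv0 .$$
Setting $\sigma=-1/h$ shows that $\Delta P(h)=0$. Equation (3) now reduces to $\sum_h(I+h\mathcal A)^{-1}\mathbf 1\,\Delta g(h)=0$, and the same argument gives $\Delta g(h)=0$.

Proposition 2 identifies the Hessians. Finally, $g_j$ is the sum of $m\,g(h)$ over the eigenvalues of $H_j$. ∎

### 4.3 Proof of Theorem 2

Call a separated tuple *visible* if it satisfies three further conditions.

- (V1) $T$ has distinct eigenvalues $\mu_1,\dots,\mu_n$. We denote the eigenvectors by $q_k$.
- (V2) The matrix $\mathcal O$ with block rows $C,CT,\dots,CT^{m-1}$ is invertible.
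- (V3) The matrices $CT^tE$, $0\le t<n$, are linearly independent.

One trajectory shows the vectors $\overline q_k=Cq_k$ only up to unknown scalars. The first lemma supplies the missing normalization.

**Lemma 1.** *A visible tuple is determined up to order by the numbers $\mu_k$ and the lines spanned by the $\overline q_k$.*

*Proof.* Since $T^{\mathsf T}=SR$, the vector $Sq_k$ is a left eigenvector for $\mu_k$. The spectral projection is thus $q_kq_k^{\mathsf T}S/(q_k^{\mathsf T}Sq_k)$. As $q_k^{\mathsf T}SE=m\overline q_k^{\mathsf T}$, there are nonzero scalars $\gamma_k$ with
$$CT^tE=\sum_k\mu_k^t\,\gamma_k\,\overline q_k\overline q_k^{\mathsf T}. \tag{4}$$
By (V3), the matrices $\overline q_k\overline q_k^{\mathsf T}$ are linearly independent. At $t=0$ the left side is $I$. This linear system determines each product $\gamma_k\overline q_k\overline q_k^{\mathsf T}$, and hence the function $Y(\zeta):=C(\zeta I-T)^{-1}E$.

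From $\zeta I-T=(\zeta I+R)-2REC$, we obtain
$$C(\zeta I+R)^{-1}(\zeta I-T)=(2\zeta G-I)\,C .$$
Multiplying on the right by $(\zeta I-T)^{-1}E$ gives $G=(2\zeta G-I)Y$. Therefore $G=Y(2\zeta Y-I)^{-1}$, and Proposition 2 applies. ∎

The matrices in (V3) are symmetric, so that condition requires $md\le d(d+1)/2$. This count turns out to be sufficient.

**Lemma 2.** *If $d\ge2m-1$, then all tuples outside a proper algebraic set are visible.*

*Proof.* Non-separated tuples form a semialgebraic null set, which lies in a proper algebraic set. Each of (V1)–(V3) fails on an algebraic set, so one example for each suffices.

Since $T=-R+2REC$, block row operations turn $\mathcal O$ into the block Vandermonde matrix of the $R_j$. Distinct scalar matrices therefore satisfy (V2).

For (V1) and (V3), take $R_j=\Lambda+\epsilon B_j$. Here $\Lambda$ is diagonal with distinct positive entries $\lambda_i$, and $B_j$ is symmetric with $(B_j)_{ii}=j\delta_i$ and $\delta_i\ne0$.

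Let $J=\operatorname{diag}(1,\dots,m)$, and let $a_1,\dots,a_{m-1}$ be orthonormal eigenvectors of its compression to $\mathbf 1^\perp\subset\mathbf R^m$. Every eigenvector $a$ of this compression has $\mathbf 1^{\mathsf T}Ja\ne0$. Otherwise it would be an eigenvector of $J$ orthogonal to $\mathbf 1$, and there is none. In particular, the compression has simple spectrum.

At $\epsilon=0$, the matrix $T$ is symmetric. It has the simple eigenvalue $\lambda_i$ on $\mathbf 1\otimes e_i$ and the eigenvalue $-\lambda_i$ on $\mathbf 1^\perp\otimes e_i$. On the latter space, the perturbation compresses to $-\epsilon\delta_i$ times the compression of $J$. First-order perturbation theory [15, §II.2] gives (V1) for small $\epsilon\neq0$, with eigenvectors converging to $\mathbf 1\otimes e_i$ and $a_k\otimes e_i$.

Applying $C$ to $Tq=\mu q$ gives $(\mu I-\Lambda)\overline q=\epsilon\,CBSq$, where $B=\operatorname{diag}(B_j)$. Along the branch converging to $a_k\otimes e_i$, it follows that
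$$\overline q/\epsilon\to U_ke_i,\qquad (U_k)_{li}:=\frac{\sum_j(a_k)_j(B_j)_{li}}{m(\lambda_l+\lambda_i)} .$$
The matrices $U_k$ are symmetric, and their off-diagonal entries can be prescribed freely. The entry $(U_k)_{ii}$ is a nonzero multiple of $\delta_i$. The other $d$ branches contribute the matrices $e_ie_i^{\mathsf T}$.

By (4) and (V1), it now suffices to make the off-diagonal parts of the $(m-1)d$ matrices $(U_ke_i)(U_ke_i)^{\mathsf T}$ linearly independent. This is an open condition, so we may verify it with some $\delta_i$ equal to zero.

For odd $d$, take all $\delta_i=0$ and $U_ke_i=e_{i-k}+e_{i+k}$, with indices modulo $d$. The off-diagonal part is supported on the pair $\{i-k,i+k\}$. These pairs are distinct, because $2$ is invertible modulo $d$ and $1\le k\le(d-1)/2$.

For even $d$, we have $d-1\ge2m-1$. Use the odd construction on the first $d-1$ coordinates, take $\delta_d\ne0$, and set $(U_k)_{kd}=(U_k)_{dk}=\eta$. The off-diagonal part coming from $U_ke_d$ is supported on $\{k,d\}$ and proportional to $\eta$. Dividing these parts by $\eta$ and letting $\eta\to0$ leaves nonzero matrices supported on distinct pairs. Independence therefore holds for small $\eta\ne0$. ∎

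**Part (a).** Fix visible Hessians. The linear map $(g_j)\mapsto z^\star$ is bijective, with inverse
$$x^\star=Cz^\star,\qquad g_j=H_jx^\star+(z_j^\star-x^\star)/s. \tag{5}$$
For almost every $(g_j)$, the vector $y:=(T-I)(z^{(1)}-z^\star)$ thus has a nonzero component along every $q_k$. The matrix $\mathcal C:=[y,Ty,\dots,T^{n-1}y]$ is then invertible.

The observed increments are $\Delta_t:=x^{(t+1)}-x^{(t)}=CT^{t-1}y$. After $m+n$ rounds, the observer can form
$$(\Delta_{a+b-1})_{a\le m,\,b\le n}=\mathcal O\mathcal C,\qquad(\Delta_{a+b})_{a\le m,\,b\le n}=\mathcal OT\mathcal C .$$
Their quotient $\mathcal OT\mathcal O^{-1}$ has eigenvalues $\mu_k$ and eigenvectors $\mathcal Oq_k$, whose first blocks are the $\overline q_k$. Lemma 1 gives the Hessians, and so $T$ and $\mathcal O$ once an order is fixed. The first $m$ increments give $y$, hence $z^\star$, and (5) gives the $g_j$.

**Part (b).** The iterates from $N$ rounds are $Nd$ rational functions of $md(d+3)/2$ parameters. Suppose that $N<m(d+3)/2$. Near a point of maximal rank, this map is in suitable coordinates a projection with fibers of positive dimension. By Fubini's theorem, it is not finite-to-one on any set of full measure.

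For $d=1$, write $\chi(\zeta)=\prod_j(\zeta+R_j)=\sum_i\chi_i\zeta^i$. The matrix determinant lemma gives
$$\det(\zeta I-T)=\chi(\zeta)\big(2\zeta G(\zeta)-1\big)=\sum_i\Big(\frac{2i}m-1\Big)\chi_i\zeta^i. \tag{6}$$
For even $m$, the middle coefficient vanishes. The entire run is then determined by the other $m-1$ non-leading coefficients, by $x^\star$, and by $x^{(2)},\dots,x^{(m)}$. These are $2m-1$ rational functions of $2m$ parameters, so the same argument applies. ∎

### 4.4 Proofs for analytic losses

Define $R_j$ and $T$ from $H_j:=\nabla^2f_j(x^\star)$. Let $\varrho_j$ be the reflected resolvent, with stepsize $s$, of $y\mapsto f_j(x^\star+y)-\nabla f_j(x^\star)^{\mathsf T}y$. It is analytic on $\mathbf R^d$ and determines $f_j$, given $x^\star$, up to an affine function. With $\varrho$ acting blockwise, the error $z^{(t)}-z^\star$ evolves under $\Phi(z):=\varrho(Sz)$, whose derivative at zero is $T$.

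We use Poincaré's theorem in the following form [12]. Suppose that a holomorphic germ $\Phi$ fixes zero and that its derivative has distinct eigenvalues with $0<|\mu_k|<1$. Suppose also that there is no resonance $\mu_k=\mu^\alpha$ for a multi-index $|\alpha|\ge2$. Then there is a local biholomorphism $\Psi$ fixing zero with
$$\Phi(\Psi(\xi))=\Psi(M\xi),\qquad M:=\operatorname{diag}(\mu_k). \tag{7}$$
It is unique up to rescaling the coordinates, and locally it depends holomorphically on parameters. For the last assertion, note that the $k$th coordinate of $\Psi^{-1}$ is the locally uniform limit of $\mu_k^{-t}p_k\circ\Phi^t$, where $p_k$ is its Taylor polynomial of sufficiently high degree.

We call a pair *regular* if the following conditions hold.

- (R1) The Hessians are visible.
- (R2) The $\mu_k$ are nonzero, and $\mu^\alpha\ne1$ for all nonzero $\alpha\in\mathbf Z^n$.
- (R3) For each $p\ge2$, the linear system
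$$\psi(Tz)+R\psi(z)=\eta(Sz),\qquad C\psi(z)=0 \tag{8}$$
has only the zero solution. The unknowns are homogeneous polynomial maps of degree $p$, and $\eta$ has the block form $(\eta_1(z_1),\dots,\eta_m(z_m))$.
- (R4) For large $t$, all coordinates of $\Psi^{-1}(z^{(t)}-z^\star)$ are nonzero.

#### 4.4.1 Proof of Theorem 3(a)

By (R4), we may rescale coordinates so that $z^{(t)}-z^\star=\Psi(\mu_1^t,\dots,\mu_n^t)$ for $t\ge t_0$. Write $C\Psi(\xi)=\sum_\alpha X_\alpha\xi^\alpha$. For large $t_0$,
$$\sum_{t\ge t_0}\zeta^{t-t_0}\big(x^{(t)}-x^\star\big)=\sum_\alpha\frac{X_\alpha(\mu^\alpha)^{t_0}}{1-\zeta\mu^\alpha}.$$
The numerators are absolutely summable, and the $\mu^\alpha$ are distinct and tend to zero. The right side is therefore meromorphic in the plane. Its poles and residues determine the set $\mathcal P:=\{\mu^\alpha:X_\alpha\ne0\}$ and the corresponding coefficients.

The coefficient of $\xi_k$ is a nonzero multiple of $\overline q_k\neq0$, so each $\mu_k$ lies in $\mathcal P$. By (R2), the $\mu_k$ are exactly the elements of $\mathcal P$ that are not products of two or more elements of $\mathcal P$. The iterates thus determine $M$ and the whole series $C\Psi$.

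Now take two regular pairs with the same iterates. By Lemma 1, they have the same $R$ after reordering. Their maps $\Psi$ have the same linear part $\Psi_1$, since its columns are eigenvectors of $T$ with known nonzero averages.

Suppose that the two pairs $(\Psi,\varrho)$ first differ in degree $p\ge2$. Let $\psi\circ\Psi_1$ and $\eta$ be the differences of their degree-$p$ parts. Then $C\psi=0$, so $S\psi=-\psi$. Subtracting the degree-$p$ terms of (7) and substituting $z=\Psi_1\xi$ gives (8). By (R3) both differences vanish, a contradiction.

Hence the maps $\varrho_j$ agree near zero, and by analyticity everywhere. ∎

#### 4.4.2 Proof of Theorem 3(b)

We first show that (R1)–(R3) exclude only countably many proper algebraic sets of Hessians. Lemma 2 covers (R1).

**Condition (R2).** Write $\alpha=\alpha^+-\alpha^-$. The product of $\mu^{\alpha^+}-\mu^{\alpha^-}$ over all orderings of the eigenvalues is a polynomial in $R$, as is $\det T$. One complex example therefore suffices.

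Take the $R_j$ diagonal, so that $T$ splits into $d$ blocks with characteristic polynomials (6). For odd $m$, their roots are arbitrary. For even $m$, the only constraint on a block is that the elementary symmetric polynomial $\sigma_{m/2}$ of its roots vanishes. Choose $m-1$ roots per block, all algebraically independent. The last root is then $-\sigma_{m/2}/\sigma_{m/2-1}$, evaluated at the others in its block.

By unique factorization, a multiplicative relation would make this quotient a constant multiple of a Laurent monomial. That is impossible, because it is symmetric and homogeneous of degree one in $m-1\ge3$ variables.

**Condition (R3).** The coefficients of (8) are polynomial in $R$, so it suffices to treat $R=I/2$. Applying $C$ gives $\sum_j\eta_j(y_j)=0$ for all $y$, whence $\eta=0$ by homogeneity. Then $\psi(z)=-2^{1-p}\psi(Sz)=4^{1-p}\psi(z)$, so $\psi=0$.

In a rich family, the Hessians are analytic in $\theta$ and their range has interior. Hence (R1)–(R3) hold for almost every $\theta$.

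**Condition (R4).** By richness, some member with a shared minimizer satisfies (R1)–(R3). For this member, $z^{(1)}-z^\star=E(x^{(1)}-x^\star)$. As a function of $x^{(1)}$, the $k$th coordinate of $\Psi^{-1}(z^{(1)}-z^\star)$ has derivative at $x^\star$ equal to a nonzero multiple of $q_k^{\mathsf T}SE=m\overline q_k^{\mathsf T}\ne0$. So (R4) holds for some $x^{(1)}$ near $x^\star$.

To extend this example, put $\vartheta=(\theta,x^{(1)})$. By the implicit function theorem, each real $\vartheta$ is the center of a complex ball on which $z^\star$, the germ $\Phi$ and the iterates are holomorphic in $\vartheta$. On a small enough ball, $\|T\|<1$ and the iterates converge uniformly. These extensions agree on overlaps, so they are defined on a connected open set.

Remove from this set the zeros of the determinant and discriminant of $T$. Then remove the resonances, of which only finitely many can occur locally since $0<|\mu_k|<1$. Each step removes a proper analytic subset, so the remainder is connected.

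On the remainder, failure of (R4) is locally the vanishing of a holomorphic function, by Poincaré's theorem. It thus defines an analytic subset, which is proper by our example. Such a subset meets the real parameters in a null set. ∎

#### 4.4.3 Proof of Corollary 1

Give each client $d$ pairs of opposite vectors $\pm c_{ij}$, and set its remaining vectors to zero. All losses are then minimized at zero. The Hessians $\lambda I+\frac12\sum_{i\le d}c_{ij}c_{ij}^{\mathsf T}$ cover an open set, so the family is rich.

Since $\log(1+e^{-t})=\log(2\cosh(t/2))-t/2$, Theorem 3 determines each function $\sum_i\log\cosh(c_{ij}^{\mathsf T}x/2)$. To compare two datasets giving this function, restrict it to a line $x=ty$. Choose $y$ so that the values $|c^{\mathsf T}y|$ are nonzero and distinguish all vectors in either dataset up to sign. The poles of the derivative nearest the origin are $\pm\mathrm i\pi/\max_i|c_{ij}^{\mathsf T}y|$. Removing the corresponding term and repeating shows that the datasets agree up to signs.

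The optimality condition at the observed limit reads
$$2m\lambda x^\star+\sum_{i,j}c_{ij}\tanh(c_{ij}^{\mathsf T}x^\star/2)=\sum_{i,j}c_{ij}.$$
The left side does not depend on the signs. For almost all data, different signs give different right sides. ∎

### 4.5 Proof of Theorem 4

**Estimating the power sums.** Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $\|R_j\|\le\rho$, and let $\tilde y^{(t)}=y^{(t)}-x^\star$. Unrolling the client recursions, and then the joint recursion, gives
$$\tilde y^{(t)}=\xi^{(t)}+\sum_{k\ge1}W_k\tilde y^{(t-k)}=\xi^{(t)}+2\sum_{k\ge1}CT^{k-1}RE\,\xi^{(t-k)},\qquad W_k:=-\frac2m\sum_j(-R_j)^k. \tag{9}$$
The filter from $\xi$ to $\tilde y$ and its inverse each have norm at most $1+2\sum_{k\ge1}\rho^k=\sqrt\kappa$. Any stretch of the process therefore has covariance between $(\nu^2/\kappa)I$ and $\nu^2\kappa I$.

Regress $\tilde y^{(t)}$ on its $p$ predecessors. By (9), the population coefficients differ from $(W_1,\dots,W_p)$ by at most $\kappa^2\sum_{k>p}2\rho^k\le\kappa^{5/2}\rho^p$. One run determines all covariances almost surely, by ergodicity. Letting $p\to\infty$ and applying Proposition 2 proves part (a).

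With $N\ge2p$ observations, each empirical mean has variance $O(\nu^2\kappa/N)$. By the variance formula for Gaussian quadratic forms, each empirical covariance has mean squared error $O(\nu^4\kappa^2/N)$. Given $K$ and $\eta$, take $p=2K+O(\sqrt\kappa\log(\kappa/\eta))$. Chebyshev's inequality shows that $\mathrm{poly}(K,n,\kappa,1/\eta)$ rounds give the first $2K$ power sums within $\eta$, with probability at least $0.95$. The factor $\nu^2$ cancels in the regression.

**Stable reconstruction.** Let $(r_k,w_k)$, $k\le n$, be the eigenpairs of all the $R_j$, with unit eigenvectors. Let $V$ have columns $(w_k,r_kw_k,\dots,r_k^{K-1}w_k)$. Suppose that $\omega\in(0,1]$ is a lower bound on $\sigma_{\min}(V)$, on the gaps between the $r_k$, and on $|w_k^{\mathsf T}w_l|$ for different clients.

The blocks of $M_0:=VV^{\mathsf T}$ and $M_1:=V\operatorname{diag}(r_k)V^{\mathsf T}$ are power sums. Put $Q:=\varphi(M_0)$, where $\varphi(\lambda)=\lambda/\max(\lambda,\omega^2)^{3/2}$. Then $Q$ is the square root of the pseudoinverse of $M_0$, so $QV$ has orthonormal columns $o_k$. Moreover,
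$$Q(M_1+2M_0)Q=\sum_k(r_k+2)\,o_ko_k^{\mathsf T},\qquad QM_0o_k=Ve_k .$$
An eigendecomposition thus returns the $r_k$ and $\pm w_k$. Thresholding the absolute inner products at $\omega/2$ groups them into clients.

The function $\varphi$ is $\omega^{-3}$-Lipschitz, and hence has the same Lipschitz constant on symmetric matrices in Frobenius norm. A perturbation moves eigenvalues by at most its norm, and these eigenvectors by $O(1/\omega)$ times its norm. Every step therefore amplifies errors by at most $\mathrm{poly}(K,n,1/\omega)$.

To prove part (b), it remains to show that $K=O(m/\gamma)$ and $1/\omega\le e^{O(K)}\mathrm{poly}(n)$ work with probability at least $0.95$.

**Conditioning.** The gaps are at least $\gamma/n$. For different clients, $\mathbf P(|w_k^{\mathsf T}w_l|\le t)=O(t\sqrt d)$. With probability $0.98$, all these inner products are therefore $\Omega(n^{-5/2})$.

For $\sigma_{\min}(V)$, write $r_k=\cos\theta_k$ and define
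$$\Gamma_{kl}:=\frac2K\sum_{|t|<K}\Big(1-\frac{|t|}K\Big)\cos t\theta_k\cos t\theta_l=\mathsf F(\theta_k-\theta_l)+\mathsf F(\theta_k+\theta_l),$$
where $\mathsf F(\theta)=\sin^2(K\theta/2)/(K^2\sin^2(\theta/2))$ is the normalized Fejér kernel. Both numbers $|\sin((\theta_k\pm\theta_l)/2)|$ are at least $|r_k-r_l|/2$. Consequently,
$$\Gamma_{kk}\ge1,\qquad 0\le\Gamma_{kl}\le\min\Big\{2,\ \frac{8}{K^2(r_k-r_l)^2}\Big\}. \tag{10}$$

Let $Z$ have entries $\Gamma_{kl}w_k^{\mathsf T}w_l$ for different clients, and zero otherwise. Suppose that $\|Z\|\le1/2$. The coefficients of the $t$th Chebyshev polynomial have absolute sum at most $3^t$, so for every $a\in\mathbf R^n$,
$$\tfrac12\|a\|^2\le\sum_{k,l}a_ka_l\Gamma_{kl}w_k^{\mathsf T}w_l\le4\max_{t<K}\Big\|\sum_ka_k\cos(t\theta_k)w_k\Big\|^2\le4\cdot9^K\|Va\|^2 .$$
This gives $\sigma_{\min}(V)\ge3^{-K-1}$, as required.

To bound $Z$, take $K=\lceil c_0m/\gamma\rceil$ for a large constant $c_0$. When $d=1$, the row sums in (10) already give $\|Z\|\le1/2$.

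For larger $d$, we compare with Gaussian vectors, as in [16]. Let $Z'$ be defined like $Z$, with independent $\mathsf N(0,I/d)$ vectors in place of the $w_k$. A square matrix of such vectors factors as $U\Sigma$, where $U$ is Haar and independent of $\Sigma\succeq0$. We have $\mathbf E\Sigma=c_dI$, and Hölder's inequality gives $c_d^2\ge1/3$, since $\mathbf E\operatorname{tr}\Sigma^2=d$ and $\mathbf E\operatorname{tr}\Sigma^4\le3d$. Conditioning on the Haar factors and applying Jensen's inequality yields $\mathbf E\|Z\|\le3\,\mathbf E\|Z'\|$.

Split $[-1,1]$ into $2K$ equal intervals. Each contains at most $b=1+n/(\gamma K)$ of the $r_k$. Partition $Z'$ accordingly. By (10), block $(i,i')$ is $O((1+|i-i'|)^{-2})$ times a normalized block whose coefficients $\Gamma_{kl}$ are bounded by one.

Tested against two unit vectors, a normalized block is a centered quadratic form in standard Gaussians. Its matrix has Frobenius norm at most $d^{-1/2}$ and operator norm at most $1/d$. By the Hanson–Wright inequality [17], its absolute value exceeds $t$ with probability at most $2e^{-\Omega(d\min\{t,t^2\})}$.

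Take a union bound over $1/4$-nets, with at most $9^{2b}$ pairs per block, and over the $4K^2$ blocks. Summing over the block diagonals gives
$$\mathbf E\|Z'\|=O(\sqrt\delta+\delta),\qquad \delta:=\frac{b+\log K}d\le\frac1{c_0}+\frac{1+\log K}d .$$
Choosing $c_0$ and then $c$ large makes $\mathbf E\|Z\|\le0.01$. Markov's inequality completes part (b).

**Part (c).** Let $r_j=j/(2m)-1/4$ and $g_j=0$. Increase the constant term of $\prod_j(r-r_j)$ until some root has first moved by $1/(8m)$. Up to that point the roots remain simple, and so real. The new roots $r_j'$ lie in $[-1/2,1/2]$ and are at least $1/(4m)$ apart. An estimator with error $1/(20m)$ distinguishes the two problems.

By Newton's identities, their power sums agree for $k<m$. The two filters $1-\sum_kW_ke^{-\mathrm ik\theta}$ in (9) thus differ by at most $8\cdot2^{-m}$, and both have modulus in $[1/3,3]$. The ratio of the spectral densities is $1+O(2^{-m})$ and is bounded away from zero.

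The same then holds for the relative eigenvalues of the two $N\times N$ covariance matrices. The Kullback–Leibler divergence is therefore $O(N4^{-m})$, and Pinsker's inequality gives the claim. ∎

## 5 Discussion

The client memory that gives FedSplit its correct fixed points also writes each client's spectrum into the global iterates. Theorem 1 shows that no choice of coefficients in a proximal scheme avoids this while remaining correct for every number of clients. The conclusion is specific to proximal access. A method that averages gradients at a common point can be correct while revealing only $F$.

Theorems 1–3 assume exact arithmetic, and Theorem 3 is a uniqueness statement about an infinite run. Theorem 4 is robust, but it recovers only Hessians and its cost is exponential in $m$, so it is most relevant to small federations. It does not conflict with differential privacy guarantees, which require bounded sensitivity and weaken with the number of rounds. We have not tested the reconstructions numerically.

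Several questions remain. We do not know whether one exact run suffices when $2\le d<2m-1$, or whether Theorem 3 extends to two clients. It would also be useful to determine what the iterates reveal under clipping, inexact proximal updates, or noise added by the clients themselves.
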